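# When Is Bayesian Selection a Thresholding Rule? Single-Well Noise and Radial Total Positivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Zhang and Wells (2008) showed that symmetric log-concave noise is enough to make spike-and-slab posterior medians with suitable weights into thresholding estimators. Earlier work had assumed a Pólya frequency density of order three ($PF_3$). We ask what the noise must satisfy for the Bayes rule that *selects* the non-zero parameters to be a thresholding rule.

Let $\varphi$ be any spherically symmetric noise density on $\mathbb R^d$. We prove that the posterior probability of zero is nonincreasing in $|y|$ for every spherically symmetric unimodal slab if and only if $\Delta\varphi/\varphi$, suitably interpreted, is nondecreasing in the radius. The same condition is necessary and sufficient for the norm of the observation to have monotone likelihood ratio in the norm of the parameter. For positive symmetric log-concave noise on the line, with the two halves of the slab weighted separately, two thresholds always suffice if and only if $\varphi$ is $PF_3$. Finally, for smooth densities with bounded iterated Laplacians, we characterize total positivity of the radial likelihood for every finite order and every dimension.

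**Keywords:** Asymmetric parameter space, local false discovery rate, monotone likelihood ratio, Pólya frequency function, spherical symmetry, thresholding.

## 1 Introduction

An analysis of sparse high dimensional data has to estimate many parameters and to decide which of them differ from zero. Under an independent prior, both tasks reduce to a problem about one coordinate, or one block of $d$ coordinates,

$$Y=\mu+Z,\qquad Z\sim\varphi,\quad \varphi\text{ a spherically symmetric density on }\mathbb R^d. \tag{1.1}$$

If false positives and false negatives have fixed costs, the Bayes rule declares $\mu=0$ when $P(\mu=0\mid Y=y)$ exceeds a cutoff. Procedures that rank observations by $|y|$, or by two-sided $p$-values, agree with it at all cutoffs only if this probability is monotone in $|y|$.

For $d=1$, Johnstone and Silverman (2004) obtained this monotonicity, and the thresholding property of the posterior median, for $PF_3$ noise. Zhang, Zhang and Wells (2008) gave separate weights to negative and positive parameters, and showed that $PF_2$, that is, log-concavity, suffices for the median. Their argument uses the monotonicity of $P(\mu>0\mid y)$ and of $P(\mu<0\mid y)$. These move in opposite directions, so the argument says nothing about their sum, on which selection depends. What did $PF_3$ provide, and exactly how much of it is needed?

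Two-sided testing raises a closely related issue. For $d=1$, Paindaveine (2024) gave a condition ensuring that a uniformly most powerful test exists among those with symmetric power, and showed that such a test may otherwise fail to exist.

Both issues concern total positivity of the likelihood of $|Y|$. Hirschman (1960) described the radial convolutions that are variation diminishing of *all* orders. For ordinary translation kernels, finite orders are also understood through differential criteria; see Schoenberg (1951), Karlin (1968) and Weinberger (1983). Förster, Kieburg and Kösters (2021) identified Pólya frequency functions of finite order with a class of Hermitian random matrix ensembles. They also introduced ensembles built from radial Laplacians, corresponding to $d=1$, $d=3$ and even $d$. They proved these closed under convolution, but did not obtain a matching characterization.

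Here we give necessary and sufficient conditions in the radial setting. At order two, the role of log-concavity is taken by the monotonicity of $\Delta\varphi/\varphi$, in every dimension and without regularity assumptions. For positive symmetric densities on the line, this condition lies strictly between $PF_3$ and $PF_2$. Thus symmetric selection needs less than $PF_3$. Selection under the asymmetric prior, for which that assumption had been removed, needs all of it.

## 2 Single-Well Densities and Threshold Selection Rules

### 2.1 Definitions

For a radial function $f$, we write $f(r)$ for its value at radius $r$. Let $B_r$ be the open ball of radius $r$ about the origin, and let $\sigma_s$ be the uniform probability on the sphere of radius $s$, with $\sigma_0=\delta_0$. Let $c_d$ be the area of the unit sphere, with $c_1=2$. Under (1.1), $|Y|$ has density $c_dr^{d-1}K(r,|\mu|)$, where

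$$K(r,s)=(\varphi*\sigma_s)(r).$$

For $d=1$ this is the folded kernel $\{\varphi(r-s)+\varphi(r+s)\}/2$.

For radial densities $f$ and $g$, write $f\preceq g$ if

$$f(x)g(x')\ge f(x')g(x)\quad\text{for almost all }(x,x')\text{ with }|x|<|x'|.$$

This says that $g/f$ is nondecreasing in the radius, while allowing for zeros. The relation is preserved by mixing in either argument and by $L^1$ limits. A radial density is *unimodal* if it is nonincreasing in the radius.

A kernel is $TP_k$ if all its minors of order at most $k$, taken at increasing arguments, are nonnegative. A density $\varphi$ on $\mathbb R$ is $PF_k$ if $\varphi(y-\mu)$ is $TP_k$.

**Definition 2.1.** A spherically symmetric density is *single-well* if it has a version $\varphi$ with the following properties for some $R\in(0,\infty]$. It is continuous on $\mathbb R^d\setminus\{0\}$, positive for $0<|x|<R$ and zero for $|x|\ge R$. Its distributional Laplacian is a locally finite signed measure of the form

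$$\Delta\varphi=V(|x|)\varphi(x)1_{B_R}(x)\,dx-b_0\delta_0+b_1\sigma_R, \tag{2.1}$$

where $V$ is nondecreasing on $(0,R)$ and $b_0,b_1\ge0$. The last term is omitted if $R=\infty$.

For a positive $C^2$ density, this just requires

$$V(r)=\frac{\varphi''(r)}{\varphi(r)}+\frac{d-1}{r}\,\frac{\varphi'(r)}{\varphi(r)} \tag{2.2}$$

to be nondecreasing. The name comes from viewing $\varphi$ itself as the ground state of $-\Delta+V$, for a potential $V$ with one well. The singular terms in (2.1) allow a cusp or pole at the origin and a bounded support.

### 2.2 The Bayesian Selection Rule

Consider first the prior $(1-w)\delta_0+w\gamma$, with $0<w<1$ and a radial slab density $\gamma$. Then

$$P(\mu=0\mid y)=\frac{(1-w)\varphi(y)}{(1-w)\varphi(y)+w(\varphi*\gamma)(y)}.$$

Up to null sets, this is nonincreasing in $|y|$ exactly when $\varphi\preceq\varphi*\gamma$.

**Theorem 2.1.** *For any $d\ge1$ and any spherically symmetric density $\varphi$ on $\mathbb R^d$, the following are equivalent:*

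*(i) $\varphi\preceq\varphi*\gamma$ for every spherically symmetric unimodal density $\gamma$;*

*(ii) $\varphi\preceq\varphi*\sigma_s$ for every $s>0$;*

*(iii) $\varphi*\sigma_s\preceq\varphi*\sigma_t$ whenever $0\le s<t$, that is, $|Y|$ has monotone likelihood ratio in $|\mu|$;*

*(iv) $\varphi$ is single-well.*

All proofs are in Section 4. Condition (iv) is what (ii) says about infinitesimal signals. The main content of the theorem is that this local condition controls the comparison of any two signal sizes.

**Corollary 2.1.** *(a) In model (1.1), $\varphi$ is single-well if and only if, for every $c>0$, the test rejecting $\mu=0$ when $|Y|>c$ is uniformly most powerful at its size among orthogonally invariant tests.*

*(b) The convolution of two single-well densities on $\mathbb R^d$ is single-well.*

Next let $d=1$ and take the prior of Zhang, Zhang and Wells (2008),

$$(1-w_--w_+)\delta_0+w_-\gamma_-+w_+\gamma_+. \tag{2.3}$$

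Here $\gamma_-=2\gamma1_{(-\infty,0]}$ and $\gamma_+=2\gamma1_{[0,\infty)}$ for a symmetric unimodal density $\gamma$. We say that the prior gives *two-threshold selection* if $\{y:P(\mu=0\mid y)>c\}$ is an interval, possibly empty or unbounded, for every $c\in(0,1)$.

**Theorem 2.2.** *Let $\varphi$ be a positive symmetric log-concave density on $\mathbb R$. The prior (2.3) gives two-threshold selection for every symmetric unimodal $\gamma$ and all $w_-,w_+\ge0$ with $w_-+w_+<1$ if and only if $\varphi$ is $PF_3$.*

**Remark 1:** Sufficiency in Theorem 2.2 is the classical variation diminishing property. The point is necessity within the narrow family (2.3), whose two halves are unimodal mirror images.

**Remark 2:** Two-threshold selection is unaffected by multiplying both weights by a common positive factor. The region $\mathcal S(a)$ to which Zhang, Zhang and Wells restrict the weights contains all sufficiently small pairs. The theorem is therefore unchanged under their restriction.

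**Remark 3:** For positive continuous $\varphi$, a failure of either selection property is a set of strict inequalities at two or three points. It survives mixing $\gamma$ with a small multiple of a Cauchy density. Allowing only heavy-tailed slabs does not weaken the conditions on the noise.

**Remark 4:** Among positive symmetric densities on the line,

$$PF_3\ \subsetneq\ \text{single-well}\ \subsetneq\ PF_2.$$

The first inclusion follows by taking $w_-=w_+$ in Theorem 2.2 and applying Theorem 2.1. For the second, note that $2K(n+x,n+u)=\varphi(x-u)+\varphi(2n+x+u)$. This tends to $\varphi(x-u)$ locally in $L^1(dx)$ as $n\to\infty$, so (iii) implies $PF_2$. Section 3.1 shows that both inclusions are strict.

### 2.3 Total Positivity of Higher Order

Monotone likelihood ratio controls one crossing. Hypotheses such as $s_1\le|\mu|\le s_2$ involve more crossings, and lead to higher orders of total positivity. The local-to-global principle of Theorem 2.1 extends to all of them.

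**Theorem 2.3.** *Let $d\ge1$ and $k\ge2$. Let $\varphi\in C^{2k-2}(\mathbb R^d)$ be a spherically symmetric density with $\Delta^j\varphi$ bounded for $0\le j<k$. Then $K$ is $TP_k$ on $[0,\infty)^2$ if and only if*

$$\det\big[\Delta^{j-1}\varphi(r_i)\big]_{i,j=1}^m\ge0\quad\text{for all }1\le m\le k\text{ and }0\le r_1<\dots<r_m. \tag{2.4}$$

**Remark 5:** After a change of variables, the determinant in (2.4) is the one defining the radial ensembles of Förster, Kieburg and Kösters (2021), with their index $\nu=d/2-1$. Theorem 2.3 is a radial counterpart of their Theorem 2.9(1), although our regularity assumptions differ and we impose (2.4) at every order up to $k$. We use matrix integrals, as they do, but only for $d=1,2$. An induction on the dimension gives the other cases, including odd $d\ge5$, which their matrix models do not cover.

## 3 Illustrations of the Theory

### 3.1 Exponential Power Noise

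For $\varphi(x)\propto\exp(-|x|^\beta)$ on $\mathbb R^d$, formula (2.2) gives

$$V(r)=\beta^2r^{2\beta-2}-\beta(\beta+d-2)r^{\beta-2}.$$

If $1\le\beta\le2$, both terms, taken with their signs, are nondecreasing. A point mass occurs in (2.1) only for $d=\beta=1$, and it has the required sign. If $\beta>2$, then $V(0+)=0$ and $V$ is negative near zero. If $\beta<1$, then $V$ is eventually positive and tends to zero. Hence, in every dimension, $\varphi$ is single-well exactly when $1\le\beta\le2$.

For example, let $d=1$ and $\beta=4$. Then $V(0)=0$ and $V(2^{-1/2})=-4$. Under a sufficiently narrow uniform slab, observing $y=0$ is stronger evidence against $\mu=0$ than observing $y=\pm2^{-1/2}$. The posterior median is nevertheless a thresholding estimator.

Now let $d=1$ and $1<\beta<2$. The expansion (4.3) below is valid for $y>0$. It shows that two-threshold selection for all priors (2.3) would make $V$ a convex function of the score $\psi=\beta y^{\beta-1}\in(0,\infty)$. This is impossible, because $V\to-\infty$ as $\psi\downarrow0$. The normal and Laplace densities are $PF_k$ for all $k$, so we obtain Table 1.

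*Table 1: Exponential Power Noise on the Line*

| Property | Condition on $\varphi$ | Exponents |
|---|---|---|
| Monotone likelihood ratio of $Y$ | $PF_2$ | $\beta\ge1$ |
| Threshold selection for all priors (2.3) with equal weights | single-well | $1\le\beta\le2$ |
| Two-threshold selection for all priors (2.3) | $PF_3$ | $\beta=1$ or $\beta=2$ |

### 3.2 Other Spherical Families

*Huber noise.* Up to an additive constant, let $-\log\varphi$ equal $r^2/2$ for $r\le c$ and $cr-c^2/2$ for $r>c$. Then $V=r^2-d$ inside the ball and $V=c^2-(d-1)c/r$ outside it, with an upward jump at $c$. This density is single-well for all $c>0$ and all $d$.

*Student noise.* For $\varphi\propto(1+r^2)^{-q}$ with $q>d/2$,

$$V(r)=\frac{2q\{(2q+2-d)r^2-d\}}{(1+r^2)^2}.$$

This is eventually positive and tends to zero, so $\varphi$ is never single-well.

*Bounded noise.* For $\varphi\propto(1-r^2)_+^q$ with $q>0$, put $t=(1-r^2)^{-1}\ge1$. Then $V=4q(q-1)(t^2-t)-2qdt$, and $\varphi$ is single-well exactly when $q\ge1+d/2$.

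*Noise with a pole.* For $d=3$, the density $\varphi=e^{-r}/(4\pi r)$ satisfies $\Delta\varphi=\varphi-\delta_0$. It is single-well but not log-concave, so the second inclusion in Remark 4 does not extend to all dimensions.

## 4 Proofs of the Theorems

We use the composition formula (Karlin, 1968, Chapter 1),

$$\det\Big[\int f_ih_j\,d\tau\Big]_{i,j=1}^m=\frac1{m!}\int\det[f_i(t_l)]\,\det[h_j(t_l)]\,d\tau^{\otimes m}(t), \tag{4.1}$$

which holds when the entries converge absolutely. Throughout, $n_\epsilon$ denotes the $N(0,\epsilon I)$ density.

### 4.1 Proof of Theorem 2.1

Wronskians are a standard way to compare ground states of two concentric potentials; see Wang et al. (2026) and the references there. We need to compare wells with different centers. We do so by reflection in a hyperplane, in the manner of two-point symmetrization (Baernstein and Taylor, 1976). For definiteness, set $\varphi(0)=0$ in this subsection.

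**Lemma 4.1.** *Let $\varphi$ be single-well, let $|\theta_1|<|\theta_2|$, and put $\varphi_i=\varphi(\cdot-\theta_i)$. Suppose that the measures $\varphi_1|\Delta\varphi_2|$ and $\varphi_2|\Delta\varphi_1|$ are locally finite. Then*

$$\nu_{\theta_1,\theta_2}=\varphi_1\Delta\varphi_2-\varphi_2\Delta\varphi_1$$

*gives nonnegative mass to every ball $B_r$.*

*Proof.* Write $\nu$ for this measure, and let $H=\{x:|x-\theta_1|<|x-\theta_2|\}$. We first check that $\nu\ge0$ on $H$. Its absolutely continuous part has density

$$\varphi_1(x)\varphi_2(x)\{V(|x-\theta_2|)-V(|x-\theta_1|)\}$$

where $\varphi_1\varphi_2>0$, and density zero elsewhere. This is nonnegative on $H$.

By (2.1), the only negative singular terms are $-b_0\varphi_1\delta_{\theta_2}$ and $-b_1\varphi_2\,\sigma_R(\cdot-\theta_1)$. The first does not charge $H$, since $\theta_2\notin H$. The second does not charge $H$ either: if $x\in H$ and $|x-\theta_1|=R$, then $\varphi_2(x)=0$.

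Let $\iota$ be reflection in $\partial H$. It exchanges $\varphi_1$ and $\varphi_2$, so $\nu(\iota E)=-\nu(E)$ for bounded Borel sets $E$. In particular, $\nu$ vanishes on subsets of $\partial H$.

Since $|\theta_1|<|\theta_2|$, the origin lies in $H$. Thus $|\iota x|\le|x|$ for $x\notin H$, and the set $E=\iota(B_r\setminus\overline H)$ is contained in $B_r\cap H$. It follows that

$$\nu(B_r)=\nu(B_r\cap H)-\nu(E)\ge0.\qquad\square$$

**Proposition 4.2.** *Condition (iv) implies (iii).*

*Proof.* Choose smooth radial probability densities $\rho_1,\rho_2$ with

$$\{\rho_i>0\}=\{\alpha_i<|x|<\beta_i\},\qquad 0<\alpha_1<\beta_1<\alpha_2<\beta_2<\infty.$$

The functions $v_i=\varphi*\rho_i$ are smooth and radial. For every $r$, the integral of $v_1\,(|\Delta\varphi|*\rho_2)+v_2\,(|\Delta\varphi|*\rho_1)$ over $B_r$ is finite. By Tonelli's theorem, the finiteness assumption of Lemma 4.1 holds for $\rho_1\otimes\rho_2$-almost every pair $(\theta_1,\theta_2)$. Green's identity and Fubini's theorem give

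$$\begin{aligned}
c_dr^{d-1}(v_1v_2'-v_2v_1')(r)&=\int_{B_r}(v_1\Delta v_2-v_2\Delta v_1)\\
&=\iint\nu_{\theta_1,\theta_2}(B_r)\,\rho_1(\theta_1)\rho_2(\theta_2)\,d\theta_1d\theta_2\ \ge\ 0.
\end{aligned}$$

We claim that $v_1(r)v_2(r')\ge v_1(r')v_2(r)$ for $0<r<r'$. We may suppose that the right side is positive. Since $v_i$ is positive exactly at radii in $(\alpha_i-R,\beta_i+R)$, we then have $r>\alpha_2-R$ and $r'<\beta_1+R$. Both functions are therefore positive on $[r,r']$, and the display shows that $v_2/v_1$ is nondecreasing there. Hence $v_1\preceq v_2$.

Finally, shrink the two annuli to the radii $s$ and $t$. By continuity of translation in $L^1$, we have $v_1\to\varphi*\sigma_s$ and $v_2\to\varphi*\sigma_t$ in $L^1$. This includes the case $s=0$. $\square$

**Proposition 4.3.** *Condition (i) implies (iv).*

*Proof.* Take $\gamma=n_1$. The function $\varphi*n_1$ is positive and continuous, and by (i) the ratio $\varphi/(\varphi*n_1)$ agrees almost everywhere with a nonincreasing function of the radius. After modifying $\varphi$ on a null set, we obtain $R\in(0,\infty]$ such that $\varphi=0$ for $|x|>R$, while $\varphi$ is bounded above and away from zero on compact subsets of $A=\{0<|x|<R\}$.

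Let $\gamma_h$ be the uniform density on $B_h$, and put

$$T_h=\frac{2(d+2)}{h^2}(\varphi*\gamma_h-\varphi).$$

Taylor expansion of test functions shows that $T_h\to\Delta\varphi$ in distributions as $h\downarrow0$. By (i), $T_h=V_h(|x|)\varphi$ almost everywhere on $A$, with $V_h$ nondecreasing. Also $T_h\ge0$ for $|x|>R$.

Fix $r\in(0,R)$. Take nonnegative, nonzero test functions $\chi_-$ and $\chi_+$ supported in $\{0<|x|<r\}$ and $\{r<|x|<R\}$ respectively. Then

$$\frac{\int T_h\chi_-}{\int\varphi\chi_-}\le V_h(r)\le\frac{\int T_h\chi_+}{\int\varphi\chi_+},$$

so $V_h(r)$ stays bounded as $h\downarrow0$. By Helly's theorem, $V_h$ converges pointwise along a sequence to a finite nondecreasing function $V$. Bounded convergence on compact sets gives $\Delta\varphi=V\varphi$ on $A$.

The function $T_h-V_h(r)\varphi$ is nonpositive almost everywhere on $B_r$, and nonnegative almost everywhere on $\{|x|>r\}$. Its limit $\Delta\varphi-V(r)\varphi$ has the same signs, so it is a locally finite measure on each of these open sets. Together with $A$, they cover $\mathbb R^d$.

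Thus $\Delta\varphi$ is a locally finite radial measure. Its mass is nonpositive at the origin and nonnegative on $\{|x|=R\}$, and it vanishes beyond that sphere. This is (2.1).

Since $(r^{d-1}\varphi')'$ is a locally finite measure on $(0,\infty)$, the radial profile of $\varphi$ has a locally Lipschitz version there. This version is positive on $(0,R)$ and zero on $[R,\infty)$. $\square$

Condition (iii) contains (ii), and (ii) implies (i) because every radial density is a mixture of the $\sigma_s$. With Propositions 4.2 and 4.3, this proves Theorem 2.1.

*Proof of Corollary 2.1.* (a) Invariant tests are functions of $|Y|$, so (ii) gives optimality by the Neyman–Pearson lemma.

Conversely, fix $s>0$. If the test with cutoff $c$ has size in $(0,1)$, the necessity part of that lemma gives $\eta\ge0$ such that $K(r,s)-\eta\varphi(r)$ is nonpositive for almost all $r<c$ and nonnegative for almost all $r>c$. The inequality in (ii) follows for almost all $r<c<r'$. If the size is zero, that inequality is trivial. If the size is one, optimality forces power one, so $K(\cdot,s)$ vanishes almost everywhere below $c$ and the inequality holds again. Taking all rational $c$ proves (ii).

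(b) Let $\varphi$ and $f$ be single-well, and put $g=f*\sigma_s$, so that $f\preceq g$. We have

$$(\varphi*f)(r)=\int_0^\infty K(r,t)f(t)\,c_dt^{d-1}dt,$$

and likewise for $g$. Formula (4.1) with $m=2$, together with (iii) for $\varphi$, gives $\varphi*f\preceq\varphi*g$. This is (ii) for $\varphi*f$. $\square$

### 4.2 Proof of Theorem 2.2

Put $g_\pm=\varphi*\gamma_\pm$ and $L=(w_-g_-+w_+g_+)/\varphi$. Two-threshold selection means that $L$ is quasi-convex. Equivalently, for each $\eta>0$, the function

$$w_-g_--\eta\varphi+w_+g_+=\varphi*(w_-\gamma_--\eta\delta_0+w_+\gamma_+) \tag{4.2}$$

never has the strict signs $-,+,-$ at three increasing points.

We use the following form of the variation diminishing theorem (Karlin, 1968, Chapter 5, Theorem 3.1). Suppose that a finite signed measure has a density, with respect to some $\sigma$-finite measure, that never shows the pattern $-,+,-$. Then its convolution with a $PF_3$ density does not show that pattern either. Applied to (4.2), this proves sufficiency.

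For necessity, the same theorem shows that the selection property passes from $\varphi$ to $\varphi*n_\epsilon$. Since $\varphi*n_\epsilon\to\varphi$ pointwise, it is enough to prove that each $\varphi*n_\epsilon$ is $PF_3$. We may therefore assume that $\varphi$ is positive, log-concave and real analytic. Its score $\psi=-\varphi'/\varphi$ is then nondecreasing, analytic and nonconstant, hence strictly increasing. Put $V=\varphi''/\varphi$.

Fix $\lambda\in\mathbb R$. For small $h$, let $\gamma$ be uniform on $[-h,h]$ and take $w_\pm=(1\pm\lambda h/3)/4$. At each fixed $y$,

$$\frac{g_\pm}{\varphi}=1\pm\frac h2\psi+\frac{h^2}6V+O(h^3),\qquad 2L=1+\frac{h^2}6(V+\lambda\psi)+O(h^3). \tag{4.3}$$

Pointwise limits preserve quasi-convexity, so $V+\lambda\psi$ is quasi-convex for every $\lambda$. Given $y_1<y_2<y_3$, choose $\lambda$ so that this function takes equal values at $y_1$ and $y_3$. Its value at $y_2$ is then no larger. Thus $V$ is a convex function of $\psi$, that is,

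$$\det\big[\,1,\ \psi(y_i),\ V(y_i)\,\big]_{i=1}^3\ge0. \tag{4.4}$$

Inequality (4.4) is a known differential criterion for $PF_3$; compare Weinberger (1983) and Förster, Kieburg and Kösters (2021, Theorem 2.9). We include the short argument.

Let $f_i(\mu)=\varphi(y_i-\mu)$, $\xi=f_2/f_1$ and $\zeta=f_3/f_1$. Then $\xi'>0$, because $\psi$ is strictly increasing. Computing the Wronskian of $f_1,f_2,f_3$ in two ways gives

$$f_1^3(\xi'\zeta''-\xi''\zeta')=f_1f_2f_3\,\det\big[\,1,\ \psi(y_i-\mu),\ V(y_i-\mu)\,\big]_{i=1}^3\ge0.$$

Hence $\zeta$ is a convex function of $\xi$. This says that $\det[f_i(\mu_j)]\ge0$ for $\mu_1<\mu_2<\mu_3$. The smaller minors are nonnegative by log-concavity. $\square$

### 4.3 Proof of Theorem 2.3

We will express the Wronskians of $K$ as positive averages of the determinants in (2.4). Put

$$a_n=\frac1{4^n\,n!\,(d/2)_n},\qquad \omega_d(z)=\sum_{n\ge0}a_n(-z)^n,$$

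where $(\cdot)_n$ is the rising factorial. Then

$$\int e^{i\xi\cdot x}\sigma_r(dx)=\omega_d(|\xi|^2r^2),\qquad \omega_d'=-\frac{\omega_{d+2}}{2d}.$$

In particular, every derivative of $\omega_d$ is bounded on $[0,\infty)$.

Let $D(z)=\prod_{i<j}(z_j-z_i)$ and $\kappa=(-1)^{m(m-1)/2}a_0\cdots a_{m-1}$. For $\lambda,z\in[0,\infty)^m$, define

$$J_{d,m}(\lambda,z)=\frac{\det[\omega_d(\lambda_lz_i)]_{i,l=1}^m}{\kappa\,D(\lambda)D(z)}.$$

Row and column operations express $\kappa J_{d,m}$ as a determinant of mixed divided differences of $\omega_d(\lambda z)$. Hence $J_{d,m}$ extends continuously to coincident coordinates, and it is bounded by a polynomial in $\lambda$ when $z$ is bounded. At $\lambda=0$ that determinant is triangular, which gives $J_{d,m}(0,z)=1$. The function $J_{d,m}$ is symmetric in each group of variables. We write $\mathbf 1=(1,\dots,1)$.

**Lemma 4.4.** *Let $d,m\ge1$ be integers, let $x,u\ge0$, and put $b=(\sqrt x+\sqrt u)^2$. There is a probability measure $Q$ on $[0,b]^m$ such that*

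$$J_{d,m}(\lambda,x\mathbf 1)\,J_{d,m}(\lambda,u\mathbf 1)=\int J_{d,m}(\lambda,z)\,Q(dz)\quad\text{for all }\lambda\in[0,\infty)^m. \tag{4.5}$$

*Proof.* For $d=1,2$, we use the classical formula

$$J_{d,m}(\lambda,z)=\int_G\exp\{i\langle A(\lambda),g\cdot A(z)\rangle\}\,dg, \tag{4.6}$$

where $dg$ is normalized Haar measure and the remaining objects are as follows.

- For $d=1$, the group $G=O(2m)$ acts by conjugation on real antisymmetric $2m\times2m$ matrices, and $\langle A,A'\rangle=\frac12\operatorname{tr}(A^{\mathsf T}A')$. The matrix $A(z)$ is block diagonal with blocks $\sqrt{z_i}\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. This case is due to Harish-Chandra (1957).
- For $d=2$, the group $G=U(m)\times U(m)$ acts on complex $m\times m$ matrices by $(g_1,g_2)\cdot A=g_1Ag_2^*$, and $\langle A,A'\rangle=\operatorname{Re}\operatorname{tr}(A^*A')$. Here $A(z)=\operatorname{diag}(\sqrt{z_i})$. See Berezin and Karpelevich (1958) and Guhr and Wettig (1996).

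In both cases, every matrix lies in the orbit of some $A(z)$. Let $g,g'$ be independent Haar elements. The matrix $g\cdot A(x\mathbf 1)+g'\cdot A(u\mathbf 1)$ has a $G$-invariant law and operator norm at most $\sqrt b$. Its law is therefore a mixture of uniform laws on orbits with $z\in[0,b]^m$. Evaluating its characteristic function at $A(\lambda)$ proves (4.5) for $d=1,2$ and all $m$.

We now show that the case $(d,m+1)$ implies the case $(d+2,m)$. We may assume $b>0$, since $J_{d+2,m}(\lambda,0)=1$. For $0\le z_0<\dots<z_m$, the numerator of $J_{d,m+1}((0,\lambda),z)$ has a column of ones. Subtracting consecutive rows turns it into

$$\prod_{l=1}^m\Big(-\frac{\lambda_l}{2d}\Big)\int_{I(z)}\det[\omega_{d+2}(\lambda_lt_i)]\,dt,\qquad I(z)=\prod_{i=1}^m[z_{i-1},z_i].$$

Since $D(0,\lambda)=D(\lambda)\prod_l\lambda_l$, comparison of constants yields

$$J_{d,m+1}((0,\lambda),z)=\int_{I(z)}J_{d+2,m}(\lambda,t)\,\frac{m!\,D(t)}{D(z)}\,dt. \tag{4.7}$$

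The weight is nonnegative, and setting $\lambda=0$ shows that it integrates to one. It is the familiar density of interlacing eigenvalues (Baryshnikov, 2001). Letting $z\to x\mathbf 1$ in (4.7) gives

$$J_{d,m+1}((0,\lambda),x\mathbf 1)=J_{d+2,m}(\lambda,x\mathbf 1), \tag{4.8}$$

and similarly for $u$.

Let $\mathcal C$ be the set of functions $\lambda\mapsto\int J_{d+2,m}(\lambda,t)Q(dt)$, with $Q$ a probability on $[0,b]^m$. It is convex, and by weak compactness it is closed under pointwise limits of sequences. By (4.7), symmetry and continuity, it contains $J_{d,m+1}((0,\cdot),z)$ for every $z\in[0,b]^{m+1}$. Approximation by finitely supported measures shows that it contains all mixtures of these functions.

By (4.8) and the case $(d,m+1)$, the product $J_{d+2,m}(\cdot,x\mathbf 1)J_{d+2,m}(\cdot,u\mathbf 1)$ is such a mixture. It therefore belongs to $\mathcal C$. Induction on $d$ completes the proof. $\square$

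The next lemma shows that Gaussian smoothing makes (2.4) strict, in a form that remains useful at coincident radii. We write $r^2=(r_1^2,\dots,r_m^2)$.

**Lemma 4.5.** *Under the assumptions of Theorem 2.3, suppose that (2.4) holds, and put $\varphi_\epsilon=\varphi*n_\epsilon$. For each $\epsilon>0$ and $m\le k$, there is $C>0$ such that*

$$\det[\Delta^{j-1}\varphi_\epsilon(r_i)]\ge C\,D(r^2)\exp\Big\{-\sum_i\frac{r_i^2}{2\epsilon}\Big\},\qquad 0\le r_1<\dots<r_m.$$

*Proof.* The radial kernel of $n_\epsilon$ is

$$N(r,t)=(2\pi\epsilon)^{-d/2}e^{-(r^2+t^2)/(2\epsilon)}\sum_{n\ge0}a_n(rt/\epsilon)^{2n}.$$

Expand its minors by the Cauchy–Binet formula. At increasing nonnegative arguments, all generalized Vandermonde determinants are nonnegative. Keeping only the term with indices $0,\dots,m-1$ gives

$$\det[N(r_i,t_l)]\ge C_1D(r^2)D(t^2)\exp\Big\{-\sum_i\frac{r_i^2+t_i^2}{2\epsilon}\Big\},\qquad C_1>0.$$

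The functions $\varphi,\Delta\varphi,\dots,\Delta^{m-1}\varphi$ are linearly independent. Indeed, $P(\Delta)\varphi=0$ for a polynomial $P$ implies $P(-|\xi|^2)\hat\varphi(\xi)=0$, and $\hat\varphi$ is nonzero near the origin. The continuous nonnegative determinant in (2.4) is thus positive on an open set.

Now apply (4.1) to

$$\Delta^j\varphi_\epsilon(r)=\int_0^\infty N(r,t)\,\Delta^j\varphi(t)\,c_dt^{d-1}dt.$$

By symmetry, the resulting integral can be taken over increasing $t$. Inserting the lower bound for $\det[N(r_i,t_l)]$ proves the lemma. $\square$

*Proof of Theorem 2.3.* Suppose first that $K$ is $TP_k$, and fix $m\le k$. Averaging Taylor's formula over a sphere gives

$$K(r,s)=\sum_{j<m}a_js^{2j}\Delta^j\varphi(r)+o(s^{2m-2}),\qquad s\downarrow0.$$

Take $s_j^2=(j-1)h$, and replace the columns of $[K(r_i,s_j)]$ by successive forward differences. As $h\downarrow0$,

$$h^{-m(m-1)/2}\det[K(r_i,s_j)]\longrightarrow\Big(\prod_{j<m}j!\,a_j\Big)\det[\Delta^{j-1}\varphi(r_i)].$$

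This proves (2.4).

Conversely, assume (2.4), and fix $\epsilon>0$. Let $M$ be the image of $(2\pi)^{-d}\hat\varphi(\xi)e^{-\epsilon|\xi|^2/2}d\xi$ under $\xi\mapsto|\xi|^2$. It is a real signed measure on $[0,\infty)$ with all absolute moments finite. Put $\tilde K(x,u)=(\varphi_\epsilon*\sigma_{\sqrt u})(\sqrt x)$. Fourier inversion gives

$$\tilde K(x,u)=\int\omega_d(\lambda x)\omega_d(\lambda u)\,M(d\lambda),\qquad \Delta^j\varphi_\epsilon(\sqrt z)=\int(-\lambda)^j\omega_d(\lambda z)\,M(d\lambda).$$

For $m\le k$, define the continuous symmetric function

$$F(z)=\int D(\lambda)^2J_{d,m}(\lambda,z)\,M^{\otimes m}(d\lambda).$$

By (4.1),

$$\det[\Delta^{j-1}\varphi_\epsilon(\sqrt{z_i})]=\frac{|\kappa|}{m!}\,D(z)F(z).$$

Lemma 4.5 and continuity show that $F>0$ on all of $[0,\infty)^m$.

Letting $z\to x\mathbf 1$ in the definition of $J_{d,m}$ gives

$$\det[\partial_x^{i-1}\omega_d(\lambda_lx)]=\Big(\prod_{n<m}n!\Big)\kappa\,D(\lambda)J_{d,m}(\lambda,x\mathbf 1).$$

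Apply (4.1) again, followed by Lemma 4.4 and Fubini's theorem. With $C_2=(\kappa\prod_{n<m}n!)^2/m!$, we obtain

$$\begin{aligned}
\det\big[\partial_x^{i-1}\partial_u^{j-1}\tilde K(x,u)\big]_{i,j=1}^m
&=C_2\int D(\lambda)^2J_{d,m}(\lambda,x\mathbf 1)J_{d,m}(\lambda,u\mathbf 1)\,M^{\otimes m}(d\lambda)\\
&=C_2\int F\,dQ\ >\ 0.
\end{aligned}\tag{4.9}$$

We finish with the Wronskian criterion of Pólya (1922); see also Karlin (1968, Chapter 2). If smooth functions $f_1,\dots,f_m$ on an interval have $W(f_1,\dots,f_j)>0$ for all $j\le m$, then $\det[f_j(x_i)]>0$ whenever $x_1<\dots<x_m$.

For fixed $u$, apply this to the functions $\partial_u^{j-1}\tilde K(\cdot,u)$. By (4.9), $\det[\partial_u^{j-1}\tilde K(x_i,u)]>0$ at increasing $x_i$, for every order $m\le k$. These determinants are the Wronskians in $u$ of the functions $\tilde K(x_i,\cdot)$. A second application shows that all minors of $\tilde K$ of order at most $k$ are positive.

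Since $\varphi$ is bounded and continuous, $\tilde K(r^2,s^2)\to K(r,s)$ as $\epsilon\downarrow0$. Hence $K$ is $TP_k$. $\square$

## 5 Discussion

Estimation and selection place different demands on the noise. Among positive symmetric densities on the line, log-concavity suffices for the thresholding results on the posterior median. Selection by $|y|$ for all symmetric unimodal slabs requires the single-well property, and selection by two thresholds for all priors (2.3) requires $PF_3$. For exponential power noise with $1<\beta<2$, separating the two weights can therefore destroy a threshold structure that holds whenever they are equal.

These conditions concern all slabs at once. A particular slab may give a monotone rule even when they fail, and we have not measured how much classification risk a threshold rule loses when it is not the Bayes rule.

Theorem 2.1 covers every spherically symmetric density, but the other two theorems are less general. Theorem 2.2 is stated for positive densities on the line. Theorem 2.3 assumes smoothness, and a version without it would need higher-order analogues of the two singular terms in (2.1). The kernel $K$ also makes sense for real $d>1$, as a Hankel translation. The induction in Lemma 4.4 reaches only integer $d$, and we do not know whether Theorem 2.3 holds for all the remaining values.
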